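\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RegLF}{\mathrm{Reg}^{\mathrm{LF}}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\tTh}{\tilde{\Theta}}
\newcommand{\eps}{\epsilon}
\newcommand{\hf}{\hat{f}}
\allowdisplaybreaks

\begin{document}

\title{On the Duration of Statistical Discrimination:\\ A Formula for the Regret of Laissez-Faire}
\author{Claude}
\date{Autonomous unpublished manuscript}
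\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the regret of myopic hiring in a contextual bandit market where firms must learn both the level and the slope of each group's skill. The formula covers any number of groups and all log-concave distributions of characteristics. It shows that regret has the same order as the expected wait until the worst-treated group is first hired. With normal characteristics every group is eventually hired, yet expected regret can grow like any power of the horizon $N$ below one, and we compute the exponent. When groups are identical, a group with $m$ initial records and $k$ competitors per opening forces regret $\tOm(N^{1-m/(k+1)})$, and this exponent is sharp. We also give a necessary and sufficient condition for affirmative action with a fixed end date to succeed, and we find the regret exponent of the Rooney Rule.
\end{abstract}

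\section{Introduction}\label{sec:intro}

Firms learn about a group of workers only by hiring its members. A group that makes a bad first impression may therefore get no chance to correct it. \citet{KN} modeled this mechanism as a linear contextual bandit played by myopic firms and named its extreme form \emph{perpetual underestimation}. They proved that laissez-faire has $\tO(\sqrt N)$ regret when two groups each send one candidate per round, and $\tOm(N)$ regret when one minority candidate faces more than $\log_2 N$ majority candidates.\footnote{The symbols $\tO$, $\tOm$ and $\tTh$ hide powers of $\log N$. Here they also hide constants that depend on the market.}

Their negative result needs a market that grows with the horizon. It leaves open what happens in a \emph{given} market. How long does underestimation last? How does its cost depend on the sizes of the groups? How much affirmative action is enough, and can its end date be fixed in advance?

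This paper answers these questions for firms that run least squares with an intercept for each group. The intercept matters. Without it, firms know from the start that a worker with zero characteristics has zero expected skill in every group. With normal characteristics, this knowledge alone bounds each group's hiring rate away from zero (Remark~\ref{rem:intercept}). With an intercept, firms can wrongly believe that a whole group is less skilled, which is the kind of belief that theories of statistical discrimination are about.

Our main result (Theorem~\ref{thm:main}) is a formula. Suppose that group $g$ starts with $m_g$ records. Let $\rho_g(x)$ be the density of its characteristics, and let $h_g(x,y)$ be proportional to the joint density of its characteristics and skill. Let $F_g(y)$ be the probability that no candidate from another group has expected skill above $y$. For all log-concave densities,
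\begin{equation}\label{eq:intro}
\Ex[\RegLF(N)]=\tTh\left(\max_g\ \sup_{x,y}\ \frac{h_g(x,y)^{m_g}}{1/N+\rho_g(x)F_g(y)}\right).
\end{equation}
The right-hand side involves no dynamics. It also gives the largest expected wait for a group's first hire, capped at $N$. So uninterrupted exclusion after a bad first impression accounts for the whole cost of laissez-faire, up to logarithms.

The formula has four consequences.

First, laissez-faire has a continuum of regimes between success and failure. With normal characteristics, regret is $N^{\max\{0,1-\alpha\}+o(1)}$, where $\alpha$ comes from a quadratic equation (Theorem~\ref{thm:normal}). In the smallest such market, with unit variances, it is $\tTh(N^{\sqrt5-2})$.

Second, the population ratio enters the exponent. With identical groups, a group that has $m$ records and $k$ competitors per opening forces regret $\tOm(N^{1-m/(k+1)})$. No log-concave distribution is diverse enough to avoid this, and the Laplace distribution attains the bound (Theorem~\ref{thm:ratio}).

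Third, affirmative action with a fixed end date obeys a dichotomy (Theorem~\ref{thm:temp}). Under a condition on the lower tails of skill, a finite quota gives $\tO(1)$ regret. If the condition fails, no such policy achieves $O(N^a)$ regret for any $a<1$.

Fourth, under the Rooney Rule with normal characteristics, the number of records that a minority needs stays bounded however large the majority is (Theorem~\ref{thm:rooney}).

\section{Related Literature}\label{sec:lit}

\paragraph{Statistical Discrimination}
The theory begins with \citet{Phelps} and \citet{Arrow}. That adaptive sampling preserves pessimistic errors is the hot stove effect of \citet{DM}. The closest work to ours is \citet{KN}, from which we take the market, the notion of perpetual underestimation, and the two policy questions. They assume normal characteristics and ridge regression through the origin. Since our firms use a different regression, our theorems do not formally contain theirs.

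\paragraph{Multi-armed Bandit}
Laissez-faire is the greedy algorithm. Diverse contexts can make it nearly optimal \citep{Kannan,Bastani,Raghavan}. \citet{KimOh} obtain polylogarithmic regret for a wide class of distributions when all arms share one parameter. For arm-specific parameters, \citet{Kannan} prove high-probability guarantees after a warm start and show that some warm start is needed. \citet{BHSS} bound the probability of failure without contexts. \citet{SXZ} characterize sublinear versus linear regret for finite reward structures, and for infinite ones subject to a margin. To our knowledge, no earlier result gives the rate of the greedy algorithm on every instance of a broad class of contextual bandits in which it can both succeed and fail.

Our upper bound uses the method of mixtures \citep{Robbins} and the log-determinant potential, in the forms given by \citet{APS}. Measuring regret by the reciprocal of a selection probability is familiar from Thompson sampling \citep{AG}, where long waits can also produce polynomial regret \citep{HT}.

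\paragraph{Social Learning}
In observational learning, beliefs can converge almost surely while the expected number of mistakes is infinite. \citet{RV} characterize this through the tails of the signals and link it to the time of the first correct action. \citet{BHJ} ask whether a planner can repair it. Theorem~\ref{thm:main} has a similar flavor, but it concerns outcome data and continuous parameters, and it gives rates. \citet{KL} study myopic Bayesian agents with bounded taste differences and characterize when learning is efficient with probability close to one.

\paragraph{Rooney Rule}
\citet{KR} and \citet{Celis} analyze the rule when evaluators are biased. \citet{KN} show that it also helps unbiased firms learn. We use their two-stage model.

\section{Model}\label{sec:model}

\paragraph{Basic Setting}
There is a finite set $G$ of at least two groups. In each round $n=1,\dots,N$, a new firm meets $K_g\ge1$ candidates from each group $g$ and hires one candidate, $\iota(n)$. Let $K=\sum_gK_g$ and $K_{-g}=K-K_g$. Candidate $i$ belongs to group $g(i)$ and has observable characteristics $x_i\in\Real^d$ with density $\rho_{g(i)}$. Her skill is
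\[
y_i=q_i+\eps_i,\qquad q_i=f_{g(i)}(x_i),\qquad f_g(x)=a_g+\theta_g^\top x,
\]
where $\eps_i\sim\Normal(0,\sigma^2)$ and $\sigma>0$. All characteristics and noise terms are independent. The record $(x_i,y_i)$ becomes public only if $i$ is hired.

\paragraph{Prediction}
Before round $1$, the public data contain $m_g\ge d+1$ independent records from group $g$. Firm $n$ estimates $f_g$ by the affine function $\hf_g(n)$ that minimizes the squared error on all available records of group $g$. This minimizer is almost surely unique. A candidate's \emph{estimated skill} is the value of her group's estimate at her characteristics.

\paragraph{Regret}
The loss relative to firms that know every $f_g$ is
\[
\Reg(N)=\sum_{n=1}^N\Bigl(\max_i q_i-q_{\iota(n)}\Bigr),
\]
where the maximum is over the candidates of round $n$. The market is held fixed as $N$ grows. We maintain two assumptions throughout.

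\begin{assp}[Log-Concave Characteristics]\label{assp:lc}
For every $g$, the density $\rho_g$ is log-concave and $\theta_g\ne0$.
\end{assp}

\begin{assp}[Viable Groups]\label{assp:viable}
Every group supplies the candidate with the largest $q_i$ with positive probability.
\end{assp}

Assumption~\ref{assp:lc} allows normal, Laplace, logistic and exponential distributions, their restrictions to convex sets, and uniform distributions on convex bodies. Assumption~\ref{assp:viable} says that excluding any group is costly. We call the groups \emph{symmetric} if $\rho_g$ and $f_g$ do not depend on $g$.

\begin{remark}\label{rem:intercept}
Suppose instead that firms regress through the origin and that $x_i\sim\Normal(\mu,\sigma_x^2I)$. Let $\Phi$ be the standard normal distribution function. Under any nonzero estimate, an estimated skill takes each sign with probability at least $\Phi(-|\mu|/\sigma_x)$, as \citet{KN} observe. Every group is then hired with probability at least $\Phi(-|\mu|/\sigma_x)^K$ in every round. In a fixed market, the length of any exclusion therefore has a geometric tail.
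\end{remark}

\section{Laissez-Faire}\label{sec:lf}

\begin{definition}[Laissez-Faire and Waiting Time]
Under \emph{laissez-faire}, each firm hires a candidate whose estimated skill is largest. The \emph{waiting time} $W_g\in\{1,2,\dots,\infty\}$ is the first round in which a member of group $g$ is hired, with the market running indefinitely.
\end{definition}

Perpetual underestimation is the event $W_g>N$.

\subsection{A Formula for Regret}

Define
\[
h_g(x,y)=\rho_g(x)\exp\left(-\frac{(y-f_g(x))^2}{2\sigma^2}\right),\qquad
F_g(y)=\Pr\Bigl[\max_{i:\,g(i)\ne g}q_i\le y\Bigr],
\]
and
\begin{equation}\label{eq:psi}
\Psi_g(T;m)=\sup_{x\in\Real^d,\ y\in\Real}\ \frac{h_g(x,y)^m}{1/T+\rho_g(x)F_g(y)},\qquad
\Psi(T)=\max_{g}\Psi_g(T;m_g).
\end{equation}

\begin{thm}[Regret of Laissez-Faire]\label{thm:main}
We have
\[
\Ex[\RegLF(N)]=\tTh(\Psi(N)).
\]
Moreover, there is a constant $C$ such that, for all $N\ge3$ and all integers $1\le T\le N$, the three quantities
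\[
\Ex\bigl[\min\{\RegLF(N),T\}\bigr],\qquad \max_g\Ex\bigl[\min\{W_g,T\}\bigr],\qquad \Psi(T)
\]
are within a factor $C(\log N)^C$ of one another.
\end{thm}

\paragraph*{Proof.} See Appendices~\ref{app:upper}--\ref{app:main}.

\medskip
The lower bound has a geometric explanation. With probability about $h_g(x,y)^{m_g}$, all initial records of group $g$ lie near one point $(x,y)$. They fix the height of the regression at $x$ and leave its slope almost free. By convexity, some slope makes $x$ the most likely profile for the next hire from the group. The group is then hired at a rate of about $\rho_g(x)F_g(y)$.

The upper bound is harder, because later records are selected by the mistaken belief itself. A firm that has the wrong sign on a slope hires the group's worst members, and one might fear that each such hire deepens the error. We show that this feedback costs only logarithmic factors. The proof builds one martingale that dominates the expected wait at every stage of learning, and bounds its initial mean by \eqref{eq:psi}.

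By Markov's inequality, Theorem~\ref{thm:main} also gives
\begin{equation}\label{eq:tail}
\Pr[\RegLF(N)\ge T]\le C(\log N)^C\,\Psi(T)/T .
\end{equation}

\subsection{Polynomial Regret with Normal Characteristics}

Let $s_g^2$ be the variance of $q_i$ in group $g$, and put
\[
v_g=\Bigl(\sum_{g'\ne g}K_{g'}/s_{g'}^2\Bigr)^{-1}.
\]
Let $\kappa_g$ be the smaller root of
\begin{equation}\label{eq:quad}
\sigma^2\kappa^2-(\sigma^2+s_g^2+v_g)\,\kappa+v_g=0,
\end{equation}
and let $\alpha=\min_gm_g\kappa_g$.

\begin{thm}[Exact Exponent]\label{thm:normal}
Suppose that every $\rho_g$ is normal. Then
\[
\Ex[\RegLF(N)]=N^{\max\{0,\,1-\alpha\}+o(1)},
\]
and $\Ex[\RegLF(N)]=\tO(1)$ if $\alpha>1$. If all groups have the same mean skill, expected regret is $\tTh(N^{\max\{0,1-\alpha\}})$. The critical number of records, $1/\kappa_g$, satisfies
\begin{equation}\label{eq:crit}
\frac{s_g^2+\sigma^2}{v_g}<\frac1{\kappa_g}<\frac{s_g^2+\sigma^2}{v_g}+1 .
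\end{equation}
Every $W_g$ is almost surely finite, but $\Ex[W_g]=\infty$ if $m_g<1/\kappa_g$.
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{app:normal}.

\medskip
By \eqref{eq:tail}, regret in such a market is polylogarithmic with probability tending to one. When $\alpha<1$, the expected loss comes from rare and very long exclusions.

With symmetric groups, the critical number of records is within one of
\[
K_{-g}\,(1+\sigma^2/s_g^2).
\]
This is the number of competitors divided by the share of skill variance that the characteristics explain.

For a first example, take two symmetric groups with $d=K_1=K_2=s_g=\sigma=1$ and $m_g=2$. Then $\kappa_g=(3-\sqrt5)/2$, and regret is $\tTh(N^{\sqrt5-2})$. For a second, take the parameters that \citet{KN} simulate: $d=5$, $s_g^2=5$, $\sigma=0.5$ and $(K_1,K_2)=(10,2)$. Then $1/\kappa_2\approx11.46$. Six minority records give an exponent of about $0.48$, and twelve give $\tO(1)$ regret.

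\subsection{The Population Ratio}

More dispersed characteristics give an underestimated group more chances. The next theorem identifies the limit of this effect.

\begin{thm}[A Sharp Lower Bound for All Log-Concave Distributions]\label{thm:ratio}
Suppose that the groups are symmetric, and let $\bar\alpha=\min_gm_g/(K_{-g}+1)$.
\begin{enumerate}[(a)]
\item For every log-concave density, $\Ex[\RegLF(N)]=\tOm(N^{1-\bar\alpha})$.
\item If the coordinates of $x_i$ are independent standard Laplace variables and $q_i$ is the first coordinate, then $\Ex[\RegLF(N)]=\tTh(N^{\max\{0,1-\bar\alpha\}})$.
\item If $q_i$ is bounded below, then $\Ex[\RegLF(N)]=\tTh(N)$ for all $(m_g)$.
\end{enumerate}
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{app:ratio}.

\medskip
Suppose that there are two groups and that the initial data mirror the population, so $m_g=tK_g$. Regret is then at least of order $N^{1-tK_2/(K_1+1)}$, up to logarithms. For fixed $t$, the exponent tends to one as the minority's share vanishes. A representative data set thus does not protect a small group.

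\section{Temporary Affirmative Action}\label{sec:temp}

\begin{definition}[Temporary Policy]
A \emph{temporary policy} is a hiring rule that coincides with laissez-faire after some round $n_0$. The end date $n_0$ is a constant. It may depend on the market, but not on $N$ or on the data. Hiring up to round $n_0$ is unrestricted.
\end{definition}

The definition covers any subsidy or quota with a fixed sunset. Let $H_g$ be the distribution function of the realized skill $y_i$ in group $g$.

\begin{definition}[Comparable Tails]
The market has \emph{comparable tails} if there is an integer $k\ge1$ such that $F_g(y)\ge H_g(y)^k$ for all $g$ and all $y\le-k$.
\end{definition}

\begin{thm}[Dichotomy for Temporary Policies]\label{thm:temp}\hspace{0.1em}
\begin{enumerate}[(a)]
\item If tails are comparable, there is an integer $m$ such that hiring $m$ randomly chosen candidates from each group, and then adopting laissez-faire, gives $\Ex[\Reg(N)]=\tO(1)$.
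\item Otherwise, every temporary policy has
\[
\limsup_{N\to\infty}\frac{\log\Ex[\Reg(N)]}{\log N}=1 .
\]
\end{enumerate}
\end{thm}

\paragraph*{Proof.} See Appendix~\ref{app:temp}.

\medskip
All normal markets have comparable tails, symmetric or not. There, Theorem~\ref{thm:normal} gives the size of the quota: it should lift each group's number of records above $1/\kappa_g$.

Normal tails are a borderline case. Suppose that groups are symmetric and $\Pr[q_i\le y]=\exp(-\Theta(|y|^p))$ as $y\to-\infty$. Adding normal noise gives $H_g(y)=\exp(-\Theta(|y|^{\min\{p,2\}}))$, so tails are comparable exactly when $p\le2$. For thinner tails, the end date must respond to the data or to the horizon, as it does in the hybrid mechanism of \citet{KN}.

\section{Interviews and the Rooney Rule}\label{sec:rooney}

Now let each firm interview one finalist from every group, namely the member with the largest estimated skill. The interview with group $g$'s finalist reveals a signal $\eta_g\sim\Normal(0,\sigma_\eta^2)$, which is added to her skill. Signals are independent of each other and of everything else. The firm hires the finalist with the largest sum of estimated skill and signal. Later firms run their regressions on skill net of the signal.

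Call $q_i+\eta_{g(i)}$ the \emph{score} of candidate $i$, and define regret using scores in place of $q_i$. With two groups, its expectation equals the expected constrained two-stage regret of \citet{KN}. It measures the cost of mistaken beliefs and leaves out the cost of the interview requirement itself. Redefine
\begin{equation}\label{eq:Frooney}
F_g(y)=\Pr\Bigl[\max_{i:\,g(i)\ne g}\bigl(q_i+\eta_{g(i)}\bigr)-\eta_g\le y\Bigr].
\end{equation}

\begin{thm}[Regret under the Rooney Rule]\label{thm:rooney}
Theorem~\ref{thm:main} holds under the Rooney Rule with $F_g$ given by \eqref{eq:Frooney}. If every $\rho_g$ is normal, compute $\kappa_g$ and $\alpha$ from \eqref{eq:quad} with
\[
v_g=\sigma_\eta^2+\Bigl(\sum_{g'\ne g}\frac{1}{s_{g'}^2/K_{g'}+\sigma_\eta^2}\Bigr)^{-1}.
\]
Then \eqref{eq:crit} holds, expected regret is $N^{\max\{0,1-\alpha\}+o(1)}$, and it is $\tO(1)$ if $\alpha>1$.
\end{thm}

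\paragraph*{Proof.} See Appendices~\ref{app:upper}--\ref{app:normal}.

\medskip
With two groups, $v_g>2\sigma_\eta^2$. Hence $m_g\ge1+(s_g^2+\sigma^2)/(2\sigma_\eta^2)$ records per group suffice for $\tO(1)$ regret, whatever the group sizes. Without interviews, a badly underestimated candidate is hired only when all of her many competitors look weak. Under the rule, she has to outperform one competitor in one interview.

\section{Conclusion}\label{sec:conc}

The cost of myopic hiring reduces to a static trade-off between the probability of a bad first impression and the length of the exclusion that follows. Solving this trade-off gives the regret exponent and the amount of data that each group needs. It also identifies the markets in which affirmative action can have a fixed end date.

The results concern the growth of regret in $N$, and we have not tracked how the constants depend on $d$ and $K$. The proofs use normal noise, independent candidates and unregularized least squares. Ridge and Bayesian firms remain to be analyzed.

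\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\bibitem[Agrawal and Goyal(2013)]{AG} Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. \emph{AISTATS}.
\bibitem[Arrow(1973)]{Arrow} Arrow, K. (1973). The theory of discrimination. In \emph{Discrimination in Labor Markets}.
\bibitem[Banihashem et~al.(2023)]{BHSS} Banihashem, K., Hajiaghayi, M., Shin, S., and Slivkins, A. (2023). Bandit social learning under myopic behavior. \emph{NeurIPS}.
\bibitem[Bastani et~al.(2021)]{Bastani} Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 67.
\bibitem[Brandl et~al.(2026)]{BHJ} Brandl, F., Huang, W., and Jain, A. (2026). On the inefficiency of social learning. arXiv:2602.08812.
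\bibitem[Celis et~al.(2021)]{Celis} Celis, L.~E., Hays, C., Mehrotra, A., and Vishnoi, N.~K. (2021). The effect of the Rooney Rule on implicit bias in the long term. \emph{FAccT}.
\bibitem[Cule and Samworth(2010)]{CS} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electronic Journal of Statistics}, 4.
\bibitem[Denrell and March(2001)]{DM} Denrell, J. and March, J.~G. (2001). Adaptation as information restriction: The hot stove effect. \emph{Organization Science}, 12.
\bibitem[Honda and Takemura(2014)]{HT} Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. \emph{AISTATS}.
\bibitem[Kannan et~al.(2018)]{Kannan} Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z.~S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}.
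\bibitem[Kim and Oh(2024)]{KimOh} Kim, S.-J. and Oh, M. (2024). Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. \emph{NeurIPS}.
\bibitem[Kleinberg and Raghavan(2018)]{KR} Kleinberg, J. and Raghavan, M. (2018). Selection problems in the presence of implicit bias. \emph{ITCS}.
\bibitem[Koh and Li(2026)]{KL} Koh, A. and Li, R. (2026). Balanced social learning. arXiv:2610.25814.
\bibitem[Komiyama and Noda(2020)]{KN} Komiyama, J. and Noda, S. (2020). On statistical discrimination as a failure of social learning: A multi-armed bandit approach. arXiv:2010.01079.
\bibitem[Phelps(1972)]{Phelps} Phelps, E.~S. (1972). The statistical theory of racism and sexism. \emph{American Economic Review}, 62.
\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34.
\bibitem[Raghavan et~al.(2023)]{Raghavan} Raghavan, M., Slivkins, A., Vaughan, J.~W., and Wu, Z.~S. (2023). Greedy algorithm almost dominates in smoothed contextual bandits. \emph{SIAM Journal on Computing}, 52.
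\bibitem[Robbins(1970)]{Robbins} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41.
\bibitem[Rosenberg and Vieille(2019)]{RV} Rosenberg, D. and Vieille, N. (2019). On the efficiency of social learning. \emph{Econometrica}, 87.
\bibitem[Slivkins et~al.(2025)]{SXZ} Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
\end{thebibliography}

\appendix

\section{Lemmas}\label{app:lemmas}

Throughout the appendix we use the model of Section~\ref{sec:rooney} with $\sigma_\eta\ge0$. The case $\sigma_\eta=0$ is the model of Section~\ref{sec:model}. Skills are always net of signals, and an \emph{estimated score} is an estimated skill plus the group's signal.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the market and, where relevant, on $n_0$. We identify an affine function $f(x)=a+b^\top x$ with the vector $(a,b)$, and write $|f|$ for its Euclidean norm. For a scalar $t$, the function $f+t$ has a shifted intercept. Put $z=(1,x)$ and $\|u\|_V^2=u^\top Vu$. Let $V_g(n)=\sum_jz_jz_j^\top$, summed over the records of group $g$ available to firm $n$. Then $\hf_g(n)-f_g=V_g(n)^{-1}\sum_jz_j\eps_j$.

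\begin{lem}[Log-Concave Functions]\label{lem:lc}
A log-concave probability density $\rho$ is bounded away from zero on some ball and satisfies $\rho(x)\le Ce^{-c|x|}$ \citep[Lemma~1]{CS}. Products and marginals of log-concave functions are log-concave \citep{Prekopa}.
\end{lem}

In particular, each $q_i$ has a bounded density, and each $F_g$ is continuous and log-concave.

\begin{lem}[{\citealp[Theorem~1]{APS}}]\label{lem:aps}
Let $z_j\in\Real^{d+1}$ be predictable, and let $\eps_j$ be conditionally $\Normal(0,\sigma^2)$. Fix $\lambda,\delta>0$ and put $\bar V_n=\lambda I+\sum_{j\le n}z_jz_j^\top$. With probability at least $1-\delta$, for all $n$,
\[
\Bigl\|\sum_{j\le n}z_j\eps_j\Bigr\|^2_{\bar V_n^{-1}}\le2\sigma^2\log\frac{\det(\bar V_n/\lambda)^{1/2}}{\delta}.
\]
\end{lem}

\begin{lem}[Clear Winners]\label{lem:clear}
Let $\mathcal C_g(n)$ be the event that all characteristics in round $n$ have norm at most $r$, and that some candidate of group $g$ has a score at least $1/r$ above every other score. Let $Y_g(n)=zz^\top$ for this candidate on $\mathcal C_g(n)$, and $Y_g(n)=0$ otherwise. There are constants $r\ge1$ and $\delta_0,c_1>0$ such that the following hold for every $g$.
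\begin{enumerate}[(a)]
\item $\Pr[\mathcal C_g(n)]>0$.
\item On $\mathcal C_g(n)$, this candidate has a higher estimated score than any other, provided that the estimates for their two groups are within $\delta_0$ of the truth.
\item For any fixed set of $t$ rounds, $\Pr[\lmin(\sum_nY_g(n))<c_1t]\le Ce^{-ct}$.
\end{enumerate}
\end{lem}

\paragraph*{Proof.}
Scores tie with probability zero, so Assumption~\ref{assp:viable} gives (a) for large $r$. Part (b) holds with $\delta_0=1/(4r(1+r))$. The matrices $Y_g(n)$ are i.i.d.\ and bounded. Their mean is positive definite because characteristics have a density. Hoeffding's inequality, applied to each entry, gives (c). \qed

\section{Proofs}\label{app:proofs}
\setcounter{subsection}{-1}

\subsection{Common Inequalities}\label{app:common}

Let $L=\log N$. We take $N$ large, since bounded $N$ affects only constants. We write $A\lesssim B$ for $A\le CL^CB$. Fix $R=CL$ such that $\Pr[|x_i|>R]\le N^{-4}$ in every group.

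An invertible affine change of a group's characteristics leaves all predictions unchanged, and it changes $\Psi_g$ by at most a constant factor. We may therefore assume that every $\rho_g$ is bounded away from zero on the closed unit ball. Since $\rho_g$ is bounded and log-concave,
\begin{equation}\label{eq:contract}
\rho_g\bigl((1-\tau)x+\tau u\bigr)\ge\rho_g(x)^{1-\tau}\rho_g(u)^\tau\ge c\,\rho_g(x)
\qquad(|u|\le1,\ 0\le\tau\le1).
\end{equation}

The point $(0,f_g(0))$ shows that $\Psi_g(T;m)\ge c$ for $T\ge1$. We also use a monotonicity property of the ratio in \eqref{eq:psi}. With its other terms held fixed, the ratio increases with the number $\rho_g(x)$. Multiplying that number by $t\le1$ multiplies the ratio by at least $t^m$.

\subsection{The Upper Bound}\label{app:upper}

Fix $1\le T\le N$. This subsection proves
\begin{equation}\label{eq:upper}
\Ex[\min\{\RegLF(N),T\}]\lesssim\Psi(T).
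\end{equation}
Write $\Ex_n$ for expectation given everything that happens before round $n$.

Call round $n\le N$ \emph{regular} if the following hold for every $g$.
\begin{enumerate}[(R1)]
\item All workers in the initial data and in rounds before $n$ have $|x_i|\le R$.
\item $\lmin(V_g(1))\ge N^{-9d}$.
\item $\|\hf_g(n')-f_g\|_{V_g(n')}\le\beta:=C\sqrt L$ for all $n'\le n$.
\item Every block of $t\ge CL$ consecutive rounds before $n$ has $\lmin(\sum Y_g)\ge c_1t$.
\end{enumerate}
Regularity is known before the round starts, and it implies regularity of all earlier rounds.

Round $N$ is regular with probability at least $1-C/N$. For (R1) and (R4), this follows from union bounds. For (R2), consider the square matrix whose rows are the first $d+1$ vectors $z_j$. Its absolute determinant is the product, over $j=2,\dots,d+1$, of the distance from $x_j$ to the affine hull of the earlier points. Each distance is below $N^{-4}$ with probability at most $CN^{-4}$. If none is, then $\det V_g(1)\ge N^{-8d}$, which together with (R1) gives (R2). Finally, given (R1) and (R2), Lemma~\ref{lem:aps} with $\lambda=N^{-9d}$ and $\delta=1/N$ gives (R3), because $V_g+\lambda I\preceq2V_g$.

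Call group $g$ \emph{settled} in round $n$ if $\lmin(V_g(n))\ge L^8$. A settled group stays settled. In a regular round, a settled group satisfies
\begin{equation}\label{eq:settled}
|\hf_g(n)-f_g|\le\beta L^{-4}\le\delta_0,\qquad \sup_{|x|\le R}|\hf_g(n)(x)-f_g(x)|\le1/L .
\end{equation}
Let $A(n)$ be the set of unsettled groups. For an affine function $f$, define
\[
p_g(f)=\int\rho_g(x)F_g(f(x))\,dx,\qquad U_g(f)=\frac1{1/T+p_g(f-2/L)} .
\]
Here $p_g(f)$ is the chance that a candidate evaluated by $f$ beats correctly evaluated competitors. When $A(n)\ne\emptyset$, put $U(n)=\max_{g\in A(n)}U_g(\hf_g(n))$.

Let $I_n$ indicate that firm $n$ hires from a group $g\in A(n)$. Let $I_n'$ indicate that, in addition, the hire satisfies $\|z\|^2_{V_g(n)^{-1}}\ge L^{-22}$. The next lemma shows that such informative hires make up at least half of the total, however mistaken the current estimates are.

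\begin{lem}[Progress]\label{lem:progress}
Suppose that round $n$ is regular, $A(n)\ne\emptyset$ and $U(n)\le T/4$. Then
\[
\Ex_n[I_n]\ge\frac1{2U(n)},\qquad \Ex_n[I'_n]\ge\frac12\Ex_n[I_n].
\]
\end{lem}

\paragraph*{Proof.}
Fix $g\in A(n)$ and write $\hf=\hf_g(n)$. Let $\hat F(y)$ be the conditional probability that every candidate from a settled group has estimated score at most $y+\eta_g$. If no group is settled, $\hat F\equiv1$. The function $\hat F$ is log-concave, and \eqref{eq:settled} gives $\hat F(y)\ge F_g(y-1/L)-1/N$. Define the nondecreasing log-concave function
\[
\pi(t)=\int\rho_g(x)\hat F(\hf(x)+t)\,dx .
\]
Settled groups have nonzero estimated slopes, so ties with their candidates have probability zero. Therefore
\[
\Ex_n[I_n]\ge\pi(0)\ge\pi(-1/L)\ge p_g(\hf-2/L)-\frac1N\ge\frac1{U(n)}-\frac2T\ge\frac1{2U(n)}\ge\frac1N .
\]
This proves the first claim. By log-concavity, it also gives
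\begin{equation}\label{eq:pishift}
\pi(L^{-2})\le\pi(0)\left(\frac{\pi(0)}{\pi(-1/L)}\right)^{1/L}\le e\,\pi(0).
\end{equation}

Write $\lmin(V_g(n))=\omega^2L^8$ with $0<\omega<1$. By (R3), $|\hf|\le C/\omega$. Let $u=(u_0,u_1)$ be a unit eigenvector for this eigenvalue, viewed as an affine function, and put
\[
D=\{x:\ |x|\le R,\ |u(x)|\le\omega L^{-7}\}.
\]
If $|x|\le R$ and $x\notin D$, then $\|z\|^2_{V_g(n)^{-1}}\ge u(x)^2/(\omega^2L^8)\ge L^{-22}$. We claim that
\begin{equation}\label{eq:slab}
\int_D\rho_g(x)\hat F(\hf(x))\,dx\le C\pi(0)/L .
\end{equation}

If $|u_1|\le1/(4R)$, then $|u(x)|\ge1/2$ for $|x|\le R$, and $D$ is empty. Otherwise let $\tau=\omega L^{-4}$ and $J=\lceil L\rceil$, and define
\[
\phi_j(x)=(1-\tau)x+\tau\,\frac jJ\,\frac{u_1}{|u_1|},\qquad j=1,\dots,J.
\]
On $\phi_j(D)$, the function $u$ is within $\omega L^{-7}$ of $\tau u_0+\tau|u_1|j/J$. These centers are at least $c\omega L^{-6}$ apart, so the sets $\phi_j(D)$ are disjoint. For $x\in D$, inequality \eqref{eq:contract} gives $\rho_g(\phi_j(x))\ge c\rho_g(x)$. Also,
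\[
|\hf(\phi_j(x))-\hf(x)|\le\tau|\hf|(R+1)\le L^{-2}.
\]
Changing variables on each $\phi_j(D)$, we obtain
\[
\pi(L^{-2})\ge cJ(1-\tau)^d\int_D\rho_g(x)\hat F(\hf(x))\,dx .
\]
With \eqref{eq:pishift}, this proves \eqref{eq:slab}.

A hired candidate must beat every candidate from a settled group. Hence the conditional probability of hiring from $g$ with $I_n'=0$ is at most
\[
K_g\bigl(C\pi(0)/L+N^{-4}\bigr)\le C\,\Ex_n[I_n]/L .
\]
Summing over $g\in A(n)$ proves the second claim. \qed

\medskip
Each hire with $I_n'=1$ raises some $\log\det V_g$ by at least $\log(1+L^{-22})$. In regular rounds, $|\log\det V_g|\le CL$. So there is an integer $Q$ of order $L^{23}$ such that $I'_n=1$ in at most $Q$ regular rounds.

Let $\zeta$ be the first round $n$ such that $n=N+1$, or $A(n)=\emptyset$, or one of three \emph{failures} occurs:
\[
\text{(i) round $n$ is not regular;}\qquad\text{(ii) }\sum_{n'<n}I_{n'}\ge4Q;\qquad\text{(iii) }U(n)>T/4 .
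\]
By Lemma~\ref{lem:progress}, the product of the factors $(3/2)^{I_n-I_n'}(1/2)^{I_n'}$ over rounds $n<\zeta$ is a supermartingale. On failure (ii), this product is at least $(3/2)^{3Q}2^{-Q}$. Thus failure (ii) has probability at most $(16/27)^Q\le1/N$.

The next lemma controls failure (iii) and is the main step. Let $U^*$ be the maximum of $U(n)$ over regular rounds $n\le\min\{\zeta,N\}$ with $A(n)\ne\emptyset$. If there is no such round, let $U^*=0$.

\begin{lem}[First Impressions Dominate]\label{lem:mixture}
For every $t>0$, $\Pr[U^*\ge t]\lesssim\Psi(T)/t$.
\end{lem}

\paragraph*{Proof.}
By a union bound, it suffices to treat one group $g$. Write $m=m_g$, and drop the subscript $g$ from $\rho,F,h,p,V$ and $\hf$.

\emph{Step 1: a martingale.} For an affine function $f$, consider the likelihood ratio
\begin{align*}
M_n(f)&=\exp\sum_j\left(\frac{(f-f_g)(x_j)\,\eps_j}{\sigma^2}-\frac{(f-f_g)(x_j)^2}{2\sigma^2}\right)\\
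&=\exp\left(\frac{\|\hf(n)-f_g\|_{V(n)}^2-\|f-\hf(n)\|^2_{V(n)}}{2\sigma^2}\right),
\end{align*}
where the sum is over the records of $g$ available to firm $n$. Given the initial characteristics, $M_n(f)$ is a martingale with mean one. Let $\chi(f)$ indicate that all $m$ initial records satisfy $|x_j|\le R$ and $|(f-f_g)(x_j)|\le L$. Then
\[
Z_n=\int_{|f|\le N^{5d}}\chi(f)\,\exp\left(-\frac{\|f-f_g\|^2_{V(1)}}{2\sigma^2}\right)M_n(f)\,U_g(f-1/L)\,df
\]
is a nonnegative martingale.

\emph{Step 2: the martingale dominates the wait.} Suppose that $n\le\zeta$ is regular and $g\in A(n)$. Every earlier hire from $g$ was made while $g$ was unsettled, so $g$ has at most $m+4Q$ records. Hence $V(n)\preceq CL^{25}I$.

Take any $f$ with $|f-\hf(n)|\le L^{-14}$. Then $\|f-\hf(n)\|_{V(n)}\le1/L$. By (R1)--(R3), $\chi(f)=1$ and $|f|\le N^{5d}$. Since $V(1)\preceq V(n)$,
\[
\|f-f_g\|^2_{V(1)}\le\bigl(\|\hf(n)-f_g\|_{V(n)}+1/L\bigr)^2\le\|\hf(n)-f_g\|^2_{V(n)}+1 .
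\]
So the exponential weight times $M_n(f)$ is at least $c$. Moreover, $f\le\hf(n)+1/L$ on $\{|x|\le R\}$. This gives $p(f-3/L)\le p(\hf(n)-2/L)+1/T$, and thus $U_g(f-1/L)\ge U_g(\hf(n))/2$. Integrating over these $f$ shows that
\[
U_g(\hf(n))\lesssim Z_n .
\]
By the maximal inequality for nonnegative martingales, it remains to prove $\Ex[Z_1]\lesssim\Psi(T)$.

\emph{Step 3: the initial mean.} The initial records are independent, so
\[
\Ex[Z_1]=\int_{|f|\le N^{5d}}\Bigl(\int_{|x|\le R,\ |(f-f_g)(x)|\le L}h(x,f(x))\,dx\Bigr)^m\frac{df}{1/T+p(f-3/L)} .
\]
On the inner domain, $h(x,f(x))\le Ch(x,f(x)-3/L)$ and $|f(x)-3/L|\le R':=CL$. Substitute $(a,b)$ for $f-3/L$, and put
\[
S_{a,b}=\{x:\ |x|\le R,\ |a+b^\top x|\le R'\},\qquad k(a,b)=\int_{S_{a,b}}\rho(x)F(a+b^\top x)\,dx .
\]
The definition of $\Psi$ says that $h(x,y)^m\le\Psi(T)\,(1/T+\rho(x)F(y))$ everywhere. Writing $|S_{a,b}|$ for volume, H\"older's inequality gives
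\[
\Bigl(\int_{S_{a,b}}h(x,a+b^\top x)\,dx\Bigr)^m\le\Psi(T)\,|S_{a,b}|^{m-1}\bigl(|S_{a,b}|/T+k(a,b)\bigr).
\]
The set $S_{a,b}$ lies in a ball and in a slab, so $|S_{a,b}|\lesssim1/(1+|b|)$. Hence
\begin{equation}\label{eq:mean}
\Ex[Z_1]\lesssim\Psi(T)\int_{|b|\le N^{5d}}(1+|b|)^{1-m}\int_\Real\left(|S_{a,b}|+\frac{k(a,b)}{1/T+p(a,b)}\right)da\,db .
\end{equation}

Fix $b$. By Fubini's theorem, $\int|S_{a,b}|\,da\le CR'R^d\lesssim1$. Next, let $P(a)=\frac1{2R'}\int_{-\infty}^ak(t,b)\,dt$. Because $F$ is nondecreasing,
\[
P(a)=\int_{|x|\le R}\rho(x)\,\frac1{2R'}\int_{-R'}^{R'}\Ind[y\le a+b^\top x]\,F(y)\,dy\,dx\le p(a,b)\le1 .
\]
It follows that
\[
\int_\Real\frac{k(a,b)}{1/T+p(a,b)}\,da\le2R'\int_\Real\frac{P'(a)}{1/T+P(a)}\,da\le2R'\log(1+T)\lesssim1 .
\]
Since $m-1\ge d$, the remaining integral over $b$ in \eqref{eq:mean} is $O(L)$. \qed

\paragraph*{Proof of \eqref{eq:upper}.}
We bound three contributions.

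First, consider the event that a failure occurs at $\zeta$ or that round $N$ is not regular. It contributes at most $T(C/N+\Pr[U^*>T/4])\lesssim\Psi(T)$.

Second, consider rounds $n<\zeta$. Each has conditional expected regret at most $C$, and each satisfies $1\le4U(n)\Ex_n[I_n']$ by Lemma~\ref{lem:progress}. Therefore
\[
\Ex[\zeta-1]\le4\,\Ex\Bigl[\sum_{n<\zeta}U(n)I_n'\Bigr]\le4Q\,\Ex[U^*]\lesssim\Psi(T).
\]
The last step integrates Lemma~\ref{lem:mixture} over $1\le t\le T$, using $U^*\le T$.

Third, consider a regular round $n\ge\zeta$ when $A(\zeta)=\emptyset$. By \eqref{eq:settled} and Lemma~\ref{lem:clear}(b), every clear winner since round $\zeta$ has been hired. If $n-\zeta\ge CL$, then (R3) and (R4) show that all prediction errors on $\{|x|\le R\}$ are at most
\[
\delta=\frac{(1+R)\beta}{\sqrt{c_1(n-\zeta)}} .
\]
When all candidates lie in this ball, the round's regret is at most $2\delta$. It is zero unless two scores are within $2\delta$, which has probability at most $C\delta$. Candidates outside the ball contribute at most $C/N$, by the Cauchy--Schwarz inequality. So the conditional expected regret is at most $C\delta^2+C/N$. Summing over $n$, and charging $C$ to each of the first $CL$ rounds, gives a total that is $\lesssim1$. \qed

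\subsection{The Lower Bound}\label{app:lower}

We treat all temporary policies at once, with laissez-faire as the case $n_0=0$. Let $n_0+W_g$ be the first round after $n_0$ in which group $g$ is hired.

\begin{lem}[Long Waits]\label{lem:lower}
For every temporary policy and every group $g$,
\[
\Ex[\min\{W_g,N\}]\gtrsim\Psi_g(N;\,m_g+n_0K_g).
\]
\end{lem}

Fix $g$ and put $m=m_g+n_0K_g$. The \emph{early workers} are the $m$ members of group $g$ who appear in the initial data or in the first $n_0$ rounds, hired or not. We call the other groups \emph{rivals}.

There are $K^{n_0}$ possible lists of choices in the first $n_0$ rounds. For each list, define a \emph{shadow market} on the same random draws. It follows that list, and afterwards it hires greedily among rivals only. Until round $n_0+W_g$, the actual market agrees with one of the shadow markets. The next lemma adapts the observation of \citet{Bastani} that the greedy algorithm converges with positive probability.

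\begin{lem}[Stable Rivals]\label{lem:shadow}
There is an event $\mathcal S$ of probability $c_2>0$, independent of the early workers, on which
\begin{equation}\label{eq:shadow}
|\hf_{g'}(n)-f_{g'}|\le C_2\,n^{-1/3}
\end{equation}
for all $n>n_0$, all rivals $g'$ and all shadow markets. The constants $c_2$ and $C_2$ do not depend on $N$.
\end{lem}

\paragraph*{Proof.}
Choose $\lambda_0>0$ such that, with probability at least $3/4$, $V_{g'}(1)\succeq\lambda_0I$ for all rivals. For a large constant $n_1$, the following also holds with probability at least $3/4$, by Lemmas~\ref{lem:lc} and~\ref{lem:clear}(c). For all $n\ge n_1$ and all rivals $g'$, the rival characteristics drawn up to round $n$ have norm at most $n$, and
\[
\sum_{n_0<n'\le n}Y_{g'}(n')\succeq(c_1n/2)\,I .
\]
Condition on characteristics and signals with both properties.

We impose two requirements on the rivals' noise terms. Those in the initial data and in rounds up to $n_1$ must have sum of squares at most $\min\{1,\lambda_0\delta_0^2\}$. This has positive probability. Those of the hires after round $n_1$ must satisfy Lemma~\ref{lem:aps}, with $\lambda=1$ and $\delta=1/(2|G|K^{n_0})$, for every rival and every shadow market. This has conditional probability at least $1/2$. Let $\mathcal S$ be the intersection of all these events. None of them involves the early workers.

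On $\mathcal S$, the first requirement keeps all estimation errors at most $\delta_0$ through round $n_1+1$. Suppose that they are at most $\delta_0$ through some round $n\ge n_1$. Lemma~\ref{lem:clear}(b) then gives $V:=V_{g'}(n+1)\succeq(c_1n/2)I\succeq I$. Splitting $\sum_jz_j\eps_j$ at round $n_1$, we get
\[
\|\hf_{g'}(n+1)-f_{g'}\|_V\le1+C\sqrt{\log n},
\]
with $C$ independent of $n_1$. The error in round $n+1$ is therefore at most $C\sqrt{(\log n)/n}$. This is at most $\delta_0$ if $n_1$ is large, so induction proves \eqref{eq:shadow}. \qed

\paragraph*{Proof of Lemma~\ref{lem:lower}.}
Drop the subscript $g$ from $\rho,F,h$ and $p$, and write $\Psi^*=\Psi_g(N;m)$.

\emph{Step 1: a bad profile.} Choose $(x,y^*)$ at which the ratio in \eqref{eq:psi} is at least $\Psi^*/2\ge c$. Then $h(x,y^*)^m\ge c/N$. Hence $\rho(x)\ge c/N$, $|x|\le CL$ and $|y^*-f_g(x)|\le C\sqrt L$.

Put $x^*=(1-L^{-2})x$. By \eqref{eq:contract}, $\rho\ge c\rho(x)$ on the ball of radius $L^{-2}$ around $x^*$. The convex function $-\log\rho$ has oscillation $O(L)$ on this ball. It is therefore $CL^3$-Lipschitz on the concentric ball of half the radius. Define
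\[
w=\frac1{1/N+\rho(x^*)F(y^*)}\le N,\qquad \gamma=|y^*-f_g(x^*)|\le C\sqrt L .
\]
Since $\rho(x^*)\ge c\rho(x)$ and $|f_g(x^*)-f_g(x)|\le C/L$, moving from $x$ to $x^*$ loses only a constant factor:
\begin{equation}\label{eq:nearopt}
h(x^*,y^*)^m\,w\ge c\,\Psi^*.
\end{equation}
If $F(y^*)\ge1/4$, this gives $\Psi^*\le C$, and the lemma follows from $W_g\ge1$. So assume $F(y^*)<1/4$.

\emph{Step 2: a bad belief.} We construct an affine function $f$ with $f(x^*)=y^*$, with slope of norm at most $CL^3$, and with
\begin{equation}\label{eq:support}
\rho(x)F(y)\le\rho(x^*)F(y^*)\qquad\text{whenever }y\le f(x).
\end{equation}
If $F(y^*)=0$, take $f\equiv y^*$. Otherwise let $\nu$ be a subgradient of $-\log\rho$ at $x^*$, and let $-\xi$ be a subgradient of $-\log F$ at $y^*$. Then $|\nu|\le CL^3$. Comparison with the chord of $-\log F$ between the points where $F=1/4$ and $F=1/2$ shows that $\xi\ge c$. Take $f(x)=y^*+\nu^\top(x-x^*)/\xi$. Adding the two subgradient inequalities gives \eqref{eq:support}.

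We record two consequences. Integrating \eqref{eq:support} over $|x|\le R$ gives
\begin{equation}\label{eq:pf}
p(f)+1/N\lesssim1/w .
\end{equation}
The second consequence is that, for $X$ with density $\rho$,
\begin{equation}\label{eq:deep}
\Pr[f(X)\ge-\gamma/4]\le Ce^{-c\gamma}.
\end{equation}
To prove it, note that \eqref{eq:support} gives $h(x,y)^mw\le\Psi^*$ whenever $y\le f(x)$. By \eqref{eq:nearopt}, such pairs have $h(x,y)\le Ce^{-\gamma^2/(2\sigma^2)}$. Now suppose that $f(x)\ge-\gamma/4$ and $|\theta_g||x|\le\gamma/4$. Taking $y=-\gamma/4$ yields
\[
\rho(x)\le C\exp\left(\frac{-\gamma^2+(\gamma/2+|a_g|)^2}{2\sigma^2}\right)\le Ce^{-c\gamma^2}.
\]
These $x$ have total probability at most $C\gamma^de^{-c\gamma^2}$. The $x$ with $|\theta_g||x|>\gamma/4$ have probability at most $Ce^{-c\gamma}$. This proves \eqref{eq:deep}.

\emph{Step 3: the probability of a bad first impression.} Let $\Delta=C_3/(1+\gamma)$, where the constant $C_3\ge1$ is chosen in Step~4, and let $t=L^{-4}$. Write $e_1,\dots,e_d$ for the coordinate vectors. Let $\mathcal I$ be the event that the early workers satisfy three conditions.
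\begin{itemize}
\item The first $d+1$ initial records have characteristics within $t/(10d)$ of $x^*,x^*+te_1,\dots,x^*+te_d$, respectively.
\item All other early workers have characteristics within $t$ of $x^*$.
\item Every early worker $j$ has skill within $t^2$ of $f(x_j)-2\Delta$.
\end{itemize}
On this region, the Lipschitz bound gives $\rho(x_j)\ge c\rho(x^*)$. Also $|y_j-f_g(x_j)|\le\gamma+2\Delta+C/L$, and the square of this bound is at most $\gamma^2+C$. Hence $h(x_j,y_j)\ge c\,h(x^*,y^*)$. The region has volume at least $ct^{(d+2)m}$, so
\begin{equation}\label{eq:probI}
\Pr[\mathcal I]\gtrsim h(x^*,y^*)^m .
\end{equation}

On $\mathcal I$, consider the difference $\hf_g(n_0+1)-(f-2\Delta)$. Least squares is an orthogonal projection. So, whichever early workers were hired, this difference is $O(t^2)$ at the first $d+1$ records. Given their positions, its slope is $O(t)$, and its size on $\{|x|\le R\}$ is $O(tL)$. Since $\Delta\ge c/\sqrt L$,
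\begin{equation}\label{eq:below}
\hf_g(n_0+1)\le f-\Delta\qquad\text{on }\{|x|\le R\}.
\end{equation}

\emph{Step 4: the exclusion.} For $n>n_0$, let $\mathcal B_n$ be the event that, for some shadow market satisfying \eqref{eq:shadow} in round $n$, some group-$g$ candidate $i$ in that round has $|x_i|>R$ or
\begin{equation}\label{eq:beat}
f(x_i)-\Delta+\eta_g\ge\text{the largest estimated score of a rival.}
\end{equation}

Fix a shadow market and its past, and bound the probability of \eqref{eq:beat} in two ways. First, all rivals' prediction errors are at most $\Delta$, except with probability $Ce^{-c\Delta n^{1/3}}$. So the probability is at most $p(f)+Ce^{-c\Delta n^{1/3}}$. Second, \eqref{eq:beat} requires that $f(x_i)\ge-\gamma/4$, or that the largest estimated rival score is at most $\eta_g-\gamma/4$. Rival estimates are bounded, so by \eqref{eq:deep} the probability is at most $Ce^{-c(1+\gamma)}$.

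The product of $1+\gamma$ and $\Delta n^{1/3}$ equals $C_3n^{1/3}$. Taking the better of the two bounds therefore gives
\[
\Pr[\mathcal B_n]\le C\bigl(p(f)+1/N\bigr)+C\exp\bigl(-c\sqrt{C_3}\,n^{1/6}\bigr),
\]
with $c$ and $C$ independent of $C_3$. Choose $C_3$ so that the last term sums over $n$ to at most $c_2/4$. By \eqref{eq:pf}, there is a number $w'=w/L^C$ such that the first term, summed over $\lfloor w'\rfloor$ rounds, is also at most $c_2/4$.

So with probability at least $c_2/2$, the event $\mathcal S$ occurs and no $\mathcal B_n$ with $n_0<n\le n_0+w'$ occurs. This event is independent of $\mathcal I$. When both occur, \eqref{eq:below} shows by induction on $n$ that group $g$ is not hired in these rounds, and so $W_g>w'$. By \eqref{eq:probI} and \eqref{eq:nearopt},
\[
\Ex[\min\{W_g,N\}]\ge\frac{c_2}{2}\Pr[\mathcal I]\,w'\gtrsim h(x^*,y^*)^m\,w\ge c\,\Psi^*.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

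Let $X$ count the integers $1\le j\le T$ such that $j<W_g$ and $\mathcal C_g(n_0+j)$ occurs. Each such round adds at least $1/r$ to regret. The event $\{W_g\ge j\}$ is independent of $\mathcal C_g(n_0+j)$. Hence, for every temporary policy,
\begin{equation}\label{eq:link}
r\,\Ex[\min\{\Reg(n_0+T),T\}]\ge\Ex[X]\ge\Pr[\mathcal C_g(1)]\,\Ex[\min\{W_g,T\}]-1 .
\end{equation}

Now take $n_0=0$. Given the initial characteristics, the initial estimates are independent nondegenerate normal vectors. So with positive probability, firm $1$ passes over a clear winner, and $\Ex[\min\{\RegLF(N),T\}]\ge c$. Combining Lemma~\ref{lem:lower} at horizon $T$ with \eqref{eq:link} and \eqref{eq:upper} gives
\[
\Psi(T)\lesssim\max_g\Ex[\min\{W_g,T\}]\le C\,\Ex[\min\{\RegLF(N),T\}]\lesssim\Psi(T).
\]

It remains to remove the truncation at $T=N$. Regret in one round is at most the range of the scores, which has an exponential tail. Therefore
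\[
\Ex[\RegLF(N)]\le\Ex[\min\{\RegLF(N),CLN\}]+C\le CL\,\Ex[\min\{\RegLF(N),N\}]+C .
\]
This proves Theorem~\ref{thm:main} and the first sentence of Theorem~\ref{thm:rooney}. \qed

\subsection{Proof of Theorems~\ref{thm:normal} and~\ref{thm:rooney}}\label{app:normal}

Say that a distribution function $F$ has \emph{tail variance} $v$ if
\begin{equation}\label{eq:tailvar}
\log F(y)=-\frac{y^2}{2v}+O(1+|y|)\qquad(y\le0).
\end{equation}
Equivalently, $c\,\Phi((y-C)/\sqrt v)\le F(y)\le C\,\Phi((y+C)/\sqrt v)$ for all $y$. The first form shows that reciprocal tail variances add when we take the maximum of independent variables. The second shows that adding an independent $\Normal(0,\sigma_\eta^2)$ variable adds $\sigma_\eta^2$ to the tail variance. Hence $F_g$ has tail variance $v_g$ in both theorems.

Fix $g$ and drop subscripts. After an affine change of characteristics and a common shift of all skills, group $g$ has $x\sim\Normal(0,I)$ and $f(x)=sx_1$. Define the quadratic forms
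\[
A=\frac{|x|^2}2+\frac{(y-sx_1)^2}{2\sigma^2},\qquad B=\frac{|x|^2}2+\frac{y^2}{2v}.
\]
In the variables $(x_1,y)$, the generalized eigenvalues of $A$ with respect to $B$ solve
\[
\Bigl(1+\frac{s^2}{\sigma^2}-\kappa\Bigr)\Bigl(\frac1{\sigma^2}-\frac\kappa v\Bigr)=\frac{s^2}{\sigma^4},
\]
which is \eqref{eq:quad}. The quadratic in \eqref{eq:quad} is positive at $v/(\sigma^2+s^2+v)$ and negative at both $1$ and $1+s^2/\sigma^2$. The product of its roots is $v/\sigma^2$. These facts give $\kappa<1$ and \eqref{eq:crit}. It follows that $A\ge\kappa B$ on all of $\Real^{d+1}$. Equality holds along a line, and this line contains a ray with $y<0$, because $A\ge B$ when $y=0$.

For $y\ge0$ we have $F(y)\ge c$, so the ratio in \eqref{eq:psi} is bounded. For $y<0$ and $T=N$, the ratio equals
\begin{equation}\label{eq:ratio}
e^{O(1+|y|)}\,e^{-mA}\min\{N,e^B\}.
\end{equation}
Only points with $A\le CL$ can matter for the supremum, and these have $|y|\le C\sqrt L$. We have
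\[
e^{-mA}\min\{N,e^B\}\le e^{-m\kappa B}\min\{N,e^B\}\le N^{\max\{0,1-m\kappa\}}.
\]
If $m\kappa<1$, equality holds at the point of the ray where $B=L$. Thus
\[
\Psi_g(N;m)=N^{\max\{0,1-m\kappa\}}\,e^{O(\sqrt L)} .
\]
If $m\kappa>1$, then \eqref{eq:ratio} is at most $\exp(O(1+|y|)-(m\kappa-1)B)$, which is bounded. If $\sigma_\eta=0$ and all mean skills agree, the error term in \eqref{eq:tailvar} is $O(\log(2+|y|))$. The factor $e^{O(\sqrt L)}$ then becomes $L^{O(1)}$. Theorem~\ref{thm:main} now gives all the claims about regret.

Finally, $\Pr[W_g\ge N]\lesssim\Psi(N)/N$, which decays polynomially, so $W_g$ is almost surely finite. If $m_g\kappa_g<1$, Lemma~\ref{lem:lower} gives $\Ex[W_g]=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

Fix $g$, and write $k=K_{-g}$ and $m=m_g$. By symmetry, $F_g(y)=\Pr[q_i\le y]^k$. By Theorem~\ref{thm:main}, it suffices to estimate $\Psi_g(N;m)$.

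(a) Let $u=N^{-1/(k+1)}$, and choose $y_0$ with $\Pr[q_i\le y_0]=u$. The set $\{x:\ f_g(x)\le y_0,\ |x|\le R\}$ has probability at least $u/2$ and volume $\lesssim1$. It therefore contains a point $x$ with $\rho_g(x)\gtrsim u$. At $y=f_g(x)$, we have $h_g(x,y)=\rho_g(x)$ and $F_g(y)\le u^k$. The monotonicity property in Appendix~\ref{app:common} gives
\[
\Psi_g(N;m)\gtrsim\frac{u^m}{1/N+u^{k+1}}=\frac12N^{1-m/(k+1)} .
\]

(b) Here $F_g(y)\ge(e^{-|y|}/2)^k$ and $e^{-|x_1|}\ge\rho_g(x)$. With $\gamma=|y-x_1|$, it follows that $F_g(y)\ge c\rho_g(x)^ke^{-k\gamma}$. The ratio in \eqref{eq:psi} is thus at most
\[
C\,e^{k\gamma-m\gamma^2/(2\sigma^2)}\,\rho_g(x)^m\min\{N,\rho_g(x)^{-(k+1)}\}\le C\,N^{\max\{0,\,1-m/(k+1)\}}.
\]
Part (a) and $\Psi_g\ge c$ give the matching lower bound.

(c) Fix $y$ with $F_g(y)=0$ and $x$ with $\rho_g(x)>0$. This point gives $\Psi_g(N;m)\ge cN$, and $\Psi_g(N;m)\le CN$ always holds. \qed

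\subsection{Proof of Theorem~\ref{thm:temp}}\label{app:temp}

(a) We first show that
\begin{equation}\label{eq:Hh}
H_g(y)\ge c\,h_g(x,y)^2\qquad\text{for all }x,y.
\end{equation}
Let $\tau=1/(1+|x|)$. The ball of radius $\tau$ around $(1-\tau)x$ lies within distance $1$ of $x$. By \eqref{eq:contract} and Lemma~\ref{lem:lc}, it has probability at least $c\tau^d\rho_g(x)\ge c\rho_g(x)^2$. A worker in this ball has skill at most $y$ whenever $\eps_i\le-|y-f_g(x)|-|\theta_g|$. That event has probability at least $c\exp(-(y-f_g(x))^2/\sigma^2)$, which proves \eqref{eq:Hh}.

Comparable tails imply $F_g\ge cH_g^k$ on all of $\Real$. With \eqref{eq:Hh} and $\rho_g\ge h_g$, this gives
\[
\rho_g(x)F_g(y)\ge c\,h_g(x,y)^{2k+1}.
\]
Thus $\Psi_g(N;m')$ is bounded in $N$ for every $m'\ge2k+1$. A quota of $m=2k+1$ random hires per group has constant expected regret. It leaves each group with $m_g+m$ independent records, and Theorem~\ref{thm:main} applies to the remaining rounds.

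(b) If tails are not comparable, there are a group $g$ and infinitely many integers $k$ with a point $y_k\le-k$ such that $F_g(y_k)<u_k^k$, where $u_k=H_g(y_k)$. Note that $u_k\to0$. Since $\sqrt{h_g}$ is integrable,
\[
u_k\le C\sup_{x,\ y\le y_k}\sqrt{h_g(x,y)} .
\]
So some pair $(x,y)$ with $y\le y_k$ has $h_g(x,y)\ge cu_k^2$. Take $N_k=\lceil u_k^{-k}\rceil$ and $m=m_g+n_0K_g$. Then
\[
\Psi_g(N_k;m)\ge\frac{c\,u_k^{2m}}{1/N_k+Cu_k^k}\ge c\,N_k^{1-2m/k}.
\]
Lemma~\ref{lem:lower} and \eqref{eq:link} with $T=N_k-n_0$ now give $\Ex[\Reg(N_k)]\ge N_k^{1-o(1)}$ as $k\to\infty$. Since $\Ex[\Reg(N)]\le CN$ for every policy, the limit superior equals one. \qed

\end{document}
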